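# Online PTR: The Price of Releasing Answers Before the Privacy Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Propose-Test-Release (PTR) and its generalization to data-dependent privacy losses (Redberg, Zhu and Wang, 2023) hold the output back until a test has passed. An interactive system cannot do this, because each answer is published before the next query arrives. We determine what the option of withholding is worth. Every $T$-round mechanism that is $\epsilon$-differentially private thanks to an *arbitrary* final test can be simulated online with privacy parameter $\tilde O(\sqrt\epsilon)$. The square root is necessary even for linear queries, and the two bounds match up to $O(\sqrt{\log T})$. We also determine the cost of extending an interactive mechanism from a set of "nice" datasets to all datasets. Without interaction this costs a factor of 2. With interaction it is impossible under pure privacy, and under approximate privacy the optimal parameter is $\tilde\Theta(\epsilon^{2/3})$.

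## 1 Introduction

A randomized algorithm often leaks far less on the dataset at hand than on the worst one. PTR (Dwork and Lei, 2009) turns this into differential privacy (DP) by suppressing the output when a private test fails. Redberg, Zhu and Wang (2023) showed that the test can address the data-dependent privacy loss of an entire computation. Their version of PATE, for example, first labels all the queries and then decides whether anything may be published.

The order of these steps matters. A prediction service or a query interface cannot take its answers back. Testing after every round does not solve the problem: the time of a failure may be sensitive, and a transcript may be safe as a whole although its prefixes are not. So we ask whether every guarantee obtained by testing at the end can also be obtained online, and at what cost.

Our results are the following.

1. **Every final test can be moved online** (Theorem 4.3). An $(\epsilon,0)$-DP mechanism with a final test has an online simulation that is $(\epsilon',\delta')$-DP with
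$$\epsilon'=O\Big(\sqrt{\epsilon\log T\,\log(T/\delta')}+\epsilon\log(T/\delta')\Big).$$
We assume nothing about the form of the test. The theorem also covers approximate DP and continual observation.
2. **The square root is necessary** (Theorem 4.7). For some mechanisms every online simulation has $\epsilon'=\Omega(\min\{1,\sqrt{\epsilon\log(1/\delta')}\})$.
3. **Realized privacy losses can be enforced online** (Corollary 5.1). Any interactive mechanism can be made DP while preserving the runs whose realized loss is at most $\epsilon$. The optimal cost is again $\tilde\Theta(\sqrt\epsilon)$.
4. **Interactive extension costs $\tilde\Theta(\epsilon^{2/3})$** (Theorems 5.2 and 5.3). In particular, the extension theorem of Borgs, Chayes, Smith and Zadik (2018) fails for interactive mechanisms.

## 2 Related Work

**Data-adaptive DP algorithms.** Classic and generalized PTR make one release decision. The closest online result is that of Jain, Smith and Wagaman (2024), who use the sparse vector technique to monitor the distance from a graph stream to an unsafe one. That approach needs a low-sensitivity statistic certifying that the current prefix is safe. A final test need not supply one. To our knowledge, neither a general conversion nor a lower bound for this problem was known.

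**Filters and ex-post privacy.** Privacy filters halt when a budget is exhausted (Rogers et al., 2016). Feldman and Zrnic (2021) let the charge depend on an individual's own record, but not on the rest of the dataset. Ligett et al. (2017) let the guarantee depend on the output, and Taylor, Vippathalla and Coon (2026) give a filter for realized losses. We compete with a stronger benchmark, which sees the dataset and the whole transcript before it decides.

**Extensions and online queries.** Borgs et al. (2018) extend any non-interactive mechanism that is $\epsilon$-DP on a subset to a $2\epsilon$-DP mechanism. For interactive mechanisms, following the nearest nice dataset after a PTR step gives $O(\sqrt{\epsilon\log(1/\delta)})$. We improve the exponent to $2/3$ and show that this is optimal. Bun, Steinke and Ullman (2017) separate online from offline query release exponentially. Their offline mechanisms see all queries in advance, whereas a final test only allows suppression.

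**Techniques.** The backward induction in Lemma 4.2 follows work on concurrent composition (Lyu, 2022). The infimal envelopes in Section 5 are those of Borgs et al. The halting coin in Algorithm 1 is related to the random stopping of Liu and Talwar (2019). Lemma 4.4 is in the spirit of the classical energy inequality for bounded supermartingales. The lower bounds combine a fingerprinting score (Bun, Ullman and Vadhan, 2014) with the nested adversary of online load balancing (Azar, Naor and Rom, 1995).

## 3 Preliminaries

Datasets have $n$ records, $d(X,Y)$ is the Hamming distance, and neighbors are at distance 1. Logarithms are natural.

In each of $T$ rounds an analyst sends a query $q_t$ from a finite set and receives an answer $o_t$ from a countable set. A *history* is a sequence $h_t=(q_1,o_1,\dots,q_t,o_t)$, and it is a *transcript* if $t=T$.

An *online mechanism* is described by its likelihoods: $p_X(h)$ is the probability that it gives the answers in $h$ to the queries in $h$. Thus $p_X(\emptyset)=1$ and $\sum_o p_X(hqo)=p_X(h)$. A mechanism *halts* by answering $\perp$ from some round on.

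**Definition 3.1** (Differential privacy; Dwork et al., 2006). A mechanism is $(\epsilon,\delta)$-DP if, for every analyst, all neighbors $X,X'$ and every event $E$ in the analyst's view, $\Pr_X[E]\le e^\epsilon\Pr_{X'}[E]+\delta$.

It suffices to check deterministic analysts. Iterating the definition gives *group privacy*: if $d(X,Y)\le k$, then $\Pr_Y[E]\le e^{k\epsilon}(\Pr_X[E]+k\delta)$.

### 3.1 Propose-Test-Release with a deferred test

**Definition 3.2** (Deferred mechanism). A *deferred mechanism* consists of likelihoods $p_X$ and a test that passes transcript $h$ with probability $\tau_X(h)$. The interaction takes place in private. The view is $h$ if the test passes, and the single symbol $\perp$ otherwise.

Only this view is required to be DP. A test that uses the mechanism's internal coins is covered by taking $\tau_X(h)$ to be its conditional passing probability.

## 4 Online PTR

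We first spread the final test over the rounds.

**Definition 4.1** (Flows and certificates). A *flow* is a function $v\ge0$ on histories such that
$$v(hq):=\sum_o v(hqo)\le v(h)\quad\text{for all }h,q.$$
An *$(\epsilon,\delta)$-certificate* is a family of flows $v_X$ with $v_X(\emptyset)=1$ such that, for all neighbors $X,X'$, some flow $g$ satisfies
$$|v_{X'}-v_X|\le2\epsilon\,v_X+g,\qquad g(\emptyset)\le2\delta.$$

**Lemma 4.2.** *Every $(\epsilon,\delta)$-DP deferred mechanism with $\epsilon\le1$ has an $(\epsilon,\delta)$-certificate with $v_X(h)=p_X(h)\tau_X(h)$ on transcripts.*

A flow describes a process that survives round $t$ with probability $s_t=v_X(h_{t-1}q_t)/v_X(h_{t-1})$. Running this process is not private, since $1-s_t$ can be positive on $X$ and zero on a neighbor. Algorithm 1 postpones these halts and keeps track of them in a single number $z_t$.

> **Algorithm 1: Online Propose-Test-Release**
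>
> **Input:** dataset $X$, certificate $v$, horizon $T$, slack $\beta$.
>
> Set $\theta=\beta/T$ and $z_0=1$. For $t=1,\dots,T$:
> 1. Receive $q_t$. Set $s_t=v_X(h_{t-1}q_t)/v_X(h_{t-1})$ and $z_t=z_{t-1}s_t+\theta$.
> 2. With probability $\theta/z_t$, halt.
> 3. Otherwise release $o_t=o$ with probability $v_X(h_{t-1}q_to)/v_X(h_{t-1}q_t)$.

**Theorem 4.3** (Guarantee of online PTR). *Let $0<\epsilon\le1/64$ and $0<\eta\le\beta<1$. Put $\Lambda=\log(2T/\beta)$ and $\ell=\log(4T/\eta)$. Given an $(\epsilon,\delta)$-certificate, Algorithm 1 gives every transcript $h$ likelihood at least $(1-\beta)v_X(h)$. It is $(\epsilon',\delta')$-DP with*
$$\epsilon'=46\sqrt{\epsilon\Lambda\ell}+270\,\epsilon\ell,\qquad \delta'=\eta+\frac{T^2\delta}{\epsilon\beta^2}.$$

By Lemma 4.2, this applies to every $(\epsilon,\delta)$-DP deferred mechanism. If its test passes with probability $1-\beta_0$ for some dataset and analyst, then the online view is within total variation distance $\beta_0+\beta$ of the deferred view.

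*Proof sketch.* The algorithm produces $h_t$ with probability $v_X(h_t)/z_t$. The certificate controls the numerator. The denominator is a weighted sum of products $s_{j+1}\cdots s_t$, and Lemma 4.4 shows that these products are nearly the same on neighboring datasets. Appendix A gives the full proof and the modification for continual observation.

### 4.1 Where the square root comes from

Fix a deterministic analyst. The sequences $h_t$ and $h_{t-1}q_t$ consistent with it are the *nodes* of a tree. Let $v,v',g$ be flows with $v(\emptyset)=1$ and $|v'-v|\le\gamma v+g$. By summation, this inequality holds at all nodes. Call a node *safe* if $v>0$ and $g\le\gamma v$ there.

Let $Q$ be the process that answers $o$ with probability $v(hqo)/v(hq)$, and stops only if $v(hq)=0$. Measure the mass lost between rounds $j$ and $t$ by
$$A_{j,t}=\sum_{i=j+1}^t\log\frac{v(h_{i-1})}{v(h_{i-1}q_i)},$$
and define $A'_{j,t}$ from $v'$ in the same way.

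**Lemma 4.4** (Close flows lose similar mass). *Fix $j\ge0$, $\eta\in(0,1)$ and $0<32\gamma\le\rho\le1$. With $Q$-probability at least $1-\eta$, the following holds for every $t\ge j$ such that all nodes up to $h_t$ are safe:*
$$|A_{j,t}-A'_{j,t}|\le\rho\min\{A_{j,t},A'_{j,t}\}+\frac{64\gamma\log(4/\eta)}{\rho}.\tag{1}$$

Informally, the answers make the ratio $v'/v$ move as a martingale, and only a loss of mass can push it back toward 1. Losing mass $A$ compensates for about $\gamma A$ units of variance. The privacy loss is therefore of order $\sqrt{\gamma A}$, regardless of the number of rounds.

### 4.2 Limitations of online release

The next example shows that this loss cannot be avoided.

**Example 4.5** (Drilling down in a balanced table). Records are strings of length at most $T$ over $\Sigma=\{\pm1\}\times\{0,1\}$. Let $N_X(w)$ be the number of records with prefix $w$. For a string $q$ of length less than $T$, define the linear query
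$$f_q(X)=\sum_{(\sigma,b)\in\Sigma}\sigma\,N_X\big(q\circ(\sigma,b)\big).$$
The first query $q_1$ is the empty string. After round $t$, the analyst picks a letter $(\sigma_t,b_t)$, and the next query is $q_{t+1}=q_t\circ(\sigma_t,b_t)$.

Call $X$ *balanced* if $N_X(q\circ(\sigma,0))-N_X(q\circ(\sigma,1))\in\{0,1\}$ for all $q,\sigma$. Call a mechanism *$\alpha$-accurate* if, for every balanced $X$ and every analyst, with probability at least $1/2$ at least half of its answers are within $\alpha$ of $f_{q_t}(X)$.

One record can affect all $T$ queries. Once $q_{t+1}$ is known, however, its count in query $t$ can be replaced by the almost equal count of its twin. After these replacements each record affects only one query. A deferred test can use this hindsight. An online mechanism cannot, and it pays what advanced composition charges.

**Lemma 4.6.** *For every $T$ there is a dataset size $n$ such that the following holds. If an online $(\epsilon',\delta')$-DP mechanism is $\alpha$-accurate with $\alpha\ge1$, then for every $L$ with $6\le L\le\min\{4T,\log(1/\delta')\}$,*
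$$e^{\epsilon'}-1\ge\frac{\sqrt{TL}}{64\alpha}-2e^{-3L/8}.$$

**Theorem 4.7** (The square root is necessary). *For every sufficiently small $\epsilon$ there is an $(\epsilon,0)$-DP deferred mechanism with $T=\Theta(1/\epsilon)$ rounds and the following properties.*

1. *On balanced datasets its test passes with probability at least $0.9$ against every analyst.*
2. *Suppose an online $(\epsilon',\delta')$-DP mechanism with $0\le\delta'\le\epsilon^2$ is within total variation distance $1/3$ of it for all balanced datasets and analysts. Then*
$$\epsilon'=\Omega\Big(\min\big\{1,\sqrt{\epsilon\log(1/\delta')}\big\}\Big).$$

When $\epsilon\log(1/\delta')\le1$, Theorem 4.3 with $\beta=1/5$ matches this bound up to $O(\sqrt{\log T})$.

## 5 Applications

Proofs for this section are in Appendix B.

### 5.1 Realized privacy losses

Let $\mathcal M$ be any online mechanism, private or not. For a transcript with $p_X(h)>0$, define its *realized data-dependent loss* as
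$$\epsilon(X,h)=\sup_{Y\ne X}\frac1{d(X,Y)}\log\frac{p_X(h)}{p_Y(h)}.$$
This quantity is known only when the interaction is over. A budget on it can still be enforced online, without designing a test and without assuming that it is small on nearby datasets.

**Corollary 5.1.** *With $\epsilon,\beta,\eta,\epsilon'$ as in Theorem 4.3, there is an online $(\epsilon',\eta)$-DP mechanism whose likelihood is at least $(1-\beta)p_X(h)$ whenever $\epsilon(X,h)\le\epsilon$. Conversely, for small $\epsilon$ and $\beta=1/5$, there is an $\mathcal M$ for which every online mechanism with this likelihood guarantee obeys the lower bound of Theorem 4.7.*

### 5.2 Extending a mechanism from nice datasets

Let $H$ be a nonempty set of datasets. Following Borgs et al., an online mechanism is *$\epsilon$-DP on $H$* if $p_X\le e^{\epsilon d(X,Y)}p_Y$ for all $X,Y\in H$. An *extension* is an online mechanism on all datasets that coincides with it on $H$.

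**Theorem 5.2.** *Let $\epsilon$ be sufficiently small and $0<\delta\le1/2$. Every online mechanism that is $\epsilon$-DP on $H$ has an $\big(O(\epsilon^{2/3}\log(1/\delta)),\delta\big)$-DP extension. The constant is absolute, and in particular independent of $T$.*

**Theorem 5.3.**

*(a) For sufficiently small $\epsilon$ and $0\le\delta'\le\epsilon^2$, there is a mechanism that is $\epsilon$-DP on a set $H$ and whose $(\epsilon',\delta')$-DP extensions all have*
$$\epsilon'=\Omega\big(\min\{1,(\epsilon\log(1/\delta'))^{2/3}\}\big).$$

*(b) For all $\epsilon,\epsilon'>0$, there is a mechanism that is $\epsilon$-DP on a set $H$ and has no $(\epsilon',0)$-DP extension.*

### 5.3 Sampled data

At constant privacy and with i.i.d. data, withholding saves at most a polylogarithmic factor in samples.

**Corollary 5.4.** *Consider a $(1,\delta)$-DP deferred mechanism on $n$ records. With $\beta,\eta,\Lambda,\ell$ as in Theorem 4.3, there is an online $(1,\eta+T^2\delta/\beta^2)$-DP mechanism on $O(n\Lambda\ell)$ records such that, on i.i.d. data from any distribution, it releases every transcript with at least $1-\beta$ times the original probability.*

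## 6 Limitations and Future Work

Our results are information-theoretic. Algorithm 1 evaluates the certificate once per possible answer in each round, but computing the certificate can take exponential time. The constants are not tuned for practice.

The exponents $1/2$ and $2/3$ are tight, but gaps of $\sqrt{\log T}$ and $\log^{1/3}(1/\delta)$ remain in the respective problems. The lower bounds use structured datasets of size exponential in $T$. We do not know whether the same separations hold for small or i.i.d. datasets.

## 7 Conclusion

A privacy test applied after an interaction can always be replaced by an online procedure. In the worst case, the replacement turns $\epsilon$ into $\tilde\Theta(\sqrt\epsilon)$. Extending from a fixed set of nice datasets is cheaper, at $\tilde\Theta(\epsilon^{2/3})$, but still polynomially more expensive than it is without interaction.

## Appendix A: Omitted proofs in Section 4

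### A.1 Proof of Lemma 4.2

For a function $u\ge0$ on transcripts, let $\bar u=u$ on transcripts and $\bar u(h)=\max_q\sum_o\bar u(hqo)$ on shorter histories. Then $\bar u$ is a flow. Its root value is the maximum, over deterministic analysts, of the sum of $u$ over the transcripts consistent with the analyst. The map $u\mapsto\bar u$ is monotone, subadditive and positively homogeneous.

Let $u_X=p_X\tau_X$ and $r_{XX'}=(u_X-e^\epsilon u_{X'})_+$. Privacy gives $\bar r_{XX'}(\emptyset)\le\delta$, and the properties above give
$$\bar u_X\le e^\epsilon\bar u_{X'}+\bar r_{XX'}.\tag{2}$$
Put $g=\bar r_{XX'}+\bar r_{X'X}$. Using (2) in both directions,
$$|\bar u_{X'}-\bar u_X|\le(e^\epsilon-1)\bar u_X+g\le2\epsilon\bar u_X+g.$$
Finally, $\bar u_X(\emptyset)\le1$. Raising every root value to 1 preserves all the inequalities and gives $v_X$. ∎

### A.2 Proof of Lemma 4.4

Put $\lambda=\rho/(32\gamma)$, so that $\lambda\ge1$ and $\gamma\lambda\le1/32$. Fix $\mu\in\{\lambda,-\lambda\}$. At a node with $v>0$, let
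$$x=v'/v,\qquad y=g/v,\qquad F=1+\mu(x-1)+\lambda y.$$
Safe nodes lie in the rectangle $|x-1|\le2\gamma$, $0\le y\le\gamma$. On this rectangle $|F-1|\le3\gamma\lambda$, so $F\in[3/4,5/4]$, and
$$\Big|\frac{\partial\log F}{\partial\log x}-\mu\Big|=\frac{\lambda|x-F|}{F}\le\frac{20}3\gamma\lambda^2,\qquad 0\le\frac{\partial\log F}{\partial y}\le\frac43\lambda.\tag{3}$$

Condition on $h_j$. We may assume that it is safe. At later nodes, let $A,A'$ be the sums accumulated since $h_j$, and define
$$W=F\exp\big(\mu(A'-A)-8\gamma\lambda^2(A+A')\big).$$
Freeze $W$ on reaching an unsafe history, or just before stepping to an unsafe node $hq$. We show that $W$ is a nonnegative supermartingale under $Q$.

*Step from $h$ to $hq$.* Both nodes are safe. Let $a,a'\ge0$ be the increments of $A,A'$. Then $\log x$ changes by $a-a'$. Since $g(hq)\le g(h)$, we have $y(h)\ge e^{-a}y(hq)$, so $y$ increases by at most $(1-e^{-a})y(hq)\le\gamma a$. By (3), $\log F$ increases by at most
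$$\mu(a-a')+\tfrac{20}3\gamma\lambda^2|a-a'|+\tfrac43\gamma\lambda a\le\mu(a-a')+8\gamma\lambda^2(a+a').$$
Hence $W$ does not increase.

*Step from $hq$ to $hqo$.* Here $A$ and $A'$ do not change. The function $w=v+\mu(v'-v)+\lambda g$ satisfies $w\ge(1-\gamma\lambda)v\ge0$ at every node, safe or not. Since $F=w/v$, the new value of $F$ is nonnegative, and its expectation is
$$\sum_{o:\,v(hqo)>0}\frac{w(hqo)}{v(hq)}\le\frac{w(hq)}{v(hq)}=F(hq).$$

Initially $W\le5/4$. By Ville's maximal inequality, $W$ stays below $5/(2\eta)$ with probability at least $1-\eta/2$. Take a union bound over the two values of $\mu$, and use $F\ge3/4$ at safe nodes. With probability at least $1-\eta$, as long as all nodes are safe,
$$|A-A'|\le\frac\rho4(A+A')+\frac{32\gamma\log(4/\eta)}\rho.$$
Substituting $A+A'=2\min\{A,A'\}+|A-A'|$ and using $\rho\le1$ gives (1). ∎

### A.3 Proof of Theorem 4.3

Fix neighbors $X,X'$ and a deterministic analyst. Primes denote quantities computed on $X'$. Put $\gamma=2\epsilon\le1/32$.

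**Output probabilities.** Say that the algorithm *passes* $h_t$ if it produces this history. Say that it passes $h_{t-1}q_t$ if it produces $h_{t-1}$ and does not halt in round $t$. The conditional probability of not halting is $z_{t-1}s_t/z_t$. Telescoping gives
$$\Pr[\text{pass }h_t]=\frac{v(h_t)}{z_t},\qquad \Pr[\text{pass }h_{t-1}q_t]=\frac{v(h_{t-1}q_t)}{z_t},\tag{4}$$
and therefore
$$\Pr[\text{produce }h_t\text{, then halt}]=\frac{v(h_t)}{z_t}\cdot\frac\theta{z_{t+1}}.\tag{5}$$
We always have $\theta\le z_t\le1+\beta$. So (4) proves the likelihood guarantee.

**Two rare events.** Run the algorithm on $X$. Let $E_1$ be the event that it passes a node with $g>\gamma\theta v$. By (4), each such node is passed with probability at most $v/\theta\le g/(\gamma\theta^2)$. Among the first such nodes on their branches, none extends another, so their $g$-values sum to at most $g(\emptyset)$. Thus
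$$\Pr[E_1]\le\frac{2\delta}{\gamma\theta^2}=\frac{T^2\delta}{\epsilon\beta^2}.$$
Outside $E_1$, all passed nodes are safe.

Take $\rho=\min\{1,8\sqrt{\gamma\ell/\Lambda}\}$. This is at least $32\gamma$ because $\ell\ge\Lambda$. Apply Lemma 4.4 for each $j<T$ with failure probability $\eta/T$. Let $E_2$ be the event that the algorithm passes a history at which one of these conclusions fails. The algorithm is the process $Q$ with additional halting, so $\Pr[E_2]\le\eta$.

**Comparing $z_t$ and $z'_t$.** Fix an outcome outside $E_1\cup E_2$, and let $h=h_t$ be its last history. Unrolling the recursion,
$$z_t=\sum_{j=0}^tc_je^{-A_{j,t}},\qquad c_0=1,\quad c_1=\dots=c_t=\theta,$$
and $\sum_jc_j\le2$. By (1), $A'_{j,t}\ge(1-\rho)A_{j,t}-64\gamma\ell/\rho$. Hölder's inequality gives
$$z'_t\le e^{64\gamma\ell/\rho}\sum_jc_j\big(e^{-A_{j,t}}\big)^{1-\rho}\le e^{64\gamma\ell/\rho}\,2^\rho z_t^{1-\rho}.$$
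Since $2/z_t\le2/\theta=e^\Lambda$, we obtain $z'_t\le e^\Delta z_t$ with
$$\Delta=\frac{64\gamma\ell}\rho+\rho\Lambda\le16\sqrt{\gamma\Lambda\ell}+64\gamma\ell.$$

**Comparing the outcomes.** As $h$ is safe, $v'(h)\ge(1-2\gamma)v(h)\ge e^{-3\gamma}v(h)$. If $t=T$, then by (4) the outcome is at most $e^{\Delta+3\gamma}$ times as likely on $X$ as on $X'$.

Otherwise the algorithm halts at the next query $q$. Since $g(hq)\le g(h)\le\gamma\theta v(h)$,
$$s'_{t+1}\le\frac{(1+\gamma)s_{t+1}+\gamma\theta}{1-2\gamma}.$$
Using both $z'_t\le e^\Delta z_t$ and $z'_t\le2$,
$$z'_{t+1}=z'_ts'_{t+1}+\theta\le\frac{(1+\gamma)e^\Delta z_ts_{t+1}+\theta}{1-2\gamma}\le e^{\Delta+4\gamma}z_{t+1}.$$
By (5), the ratio of probabilities is at most $e^{2\Delta+7\gamma}\le e^{\epsilon'}$. The excluded outcomes have probability at most $\delta'$ on $X$. ∎

**Remark A.1** (Continual observation). Suppose the inputs $q_t$ themselves carry the private data. An adversary submits pairs $(q_t,q'_t)$ subject to a neighboring constraint that always permits equal inputs, as in event-level privacy. Define $\bar u$ as before, and define $\bar r$ on pairs of histories by maximizing over permitted pairs. Then (2) follows by backward induction, by submitting the maximizer for $\bar u(h)$ on both sides. A fixed adversary now determines three flows $v,v',g$ on the tree of answers, and Sections A.2 and A.3 use nothing else. So Theorem 4.3 holds in this model too.

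### A.4 Proof of Lemma 4.6

**Random neighbors.** Take an even integer $K\ge Te^{4T}$. Put $n_t=8^{T-t}K$ and $n=n_0$. Let $m$ assign a value $m(q,\sigma)\in\{0,\dots,K-1\}$ to every query and sign. Define a dataset $X_m$ of size $n$ by the prefix counts
$$N(q\circ(\sigma,0))=n_{|q|+1}+\lceil m(q,\sigma)/2\rceil,\qquad N(q\circ(\sigma,1))=n_{|q|+1}+\lfloor m(q,\sigma)/2\rfloor.$$
Each count is at least the sum of its four children's counts, because $4(n_{t+1}+K)\le n_t$. So $X_m$ exists, and it is balanced.

Draw $m$ and signs $\sigma_1,\dots,\sigma_T$ independently and uniformly. Define the path by $b_t=m(q_t,\sigma_t)\bmod2$. Obtain $m'$ from $m$ by adding 1 modulo $K$ at each of the $T$ positions $(q_t,\sigma_t)$.

Except with probability $T/K\le e^{-L}$, no addition wraps around. In that case $X_{m'}$ is $X_m$ with one empty string replaced by $q_{T+1}$. The two datasets are then neighbors, and
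$$f_{q_t}(X_{m'})=f_{q_t}(X_m)+\sigma_t\quad\text{for all }t.\tag{6}$$

The path can also be recovered from $m'$ and the signs, since $b_t=(m'(q_t,\sigma_t)-1)\bmod2$. So for fixed signs $m\mapsto m'$ is a bijection. Hence $m'$ is also uniform and independent of the signs.

Run the mechanism with queries $q_1,\dots,q_T$ on $X^0=X_m$ in world 0, and on $X^1=X_{m'}$ in world 1. In either world, the first $t$ queries are determined by that world's dataset and $\sigma_1,\dots,\sigma_{t-1}$. Because the mechanism is online, $\sigma_t$ is uniform given that dataset, the earlier signs and $o_1,\dots,o_t$.

**The score.** Let $\kappa=\sqrt{L/(4T)}\le1$, and let $\xi(e)$ be $e/(2\alpha)$ clipped to $[-1,1]$. For $i\in\{0,1\}$, put
$$W_i=\prod_{t=1}^T\Big(1+\kappa\sigma_t\,\xi\big(o_t-f_{q_t}(X^i)\big)\Big),$$
where a non-numerical answer contributes a factor of 1. All factors lie in $[0,2]$. The conditional uniformity of the signs gives
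$$\mathbb E_0W_0=\mathbb E_1W_1=1,\qquad \mathbb E_1W_1^2\le(1+\kappa^2)^T\le e^{L/4}.$$

Let $e_t=o_t-f_{q_t}(X^1)$, and let $G$ be the event that $|e_t|\le\alpha$ in at least half of the rounds. Reweighting world 1 by $W_1$ gives a run on $X^1$ against the analyst that picks $\sigma_t=\sigma$ with probability $(1+\kappa\sigma\xi(e_t))/2$. Accuracy therefore gives $\mathbb E_1[W_1\mathbf 1_G]\ge1/2$.

Suppose there is no wrap-around. By (6), the $t$-th factor of $W_0$ exceeds that of $W_1$ by $\kappa\sigma_t(\xi(e_t+\sigma_t)-\xi(e_t))$. This is nonnegative because $\xi$ is nondecreasing, and it equals $\kappa/(2\alpha)$ when $|e_t|\le\alpha$. Hence
$$W_0\ge Z:=W_1(1+\omega\mathbf 1_G),\qquad \omega=\frac{\kappa T}{8\alpha}=\frac{\sqrt{TL}}{16\alpha}.$$

**Applying privacy.** Fix $B>0$. Conditionally on $m$ and the signs, apply DP to the bounded function $\min\{W_0,B\}$ of the answers. Accounting for wrap-around,
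$$\mathbb E_1\min\{Z,B\}\le e^{\epsilon'}+B(\delta'+T/K)\le e^{\epsilon'}+2Be^{-L}.$$
On the other hand, $\min\{Z,B\}\ge Z-Z^2/(4B)$, so
$$\mathbb E_1\min\{Z,B\}\ge1+\frac\omega2-\frac{(1+\omega)^2e^{L/4}}{4B}.$$
Take $B=(1+\omega)e^{5L/8}/2$. Since $L\ge6$,
$$e^{\epsilon'}-1\ge\frac\omega2-\frac32(1+\omega)e^{-3L/8}\ge\frac\omega4-2e^{-3L/8}.\qquad∎$$

### A.5 Proof of Theorem 4.7

Let $\zeta(k)\propto e^{-|k|/\phi}$ be the discrete Laplace distribution on $\mathbb Z$. The Laplace mechanism for Example 4.5 has likelihoods $p_X(h)=\prod_t\zeta(o_t-f_{q_t}(X))$. Its errors are independent, and each exceeds $\alpha$ in absolute value with probability at most $2e^{-\alpha/\phi}$. A union bound over sets of rounds gives
$$\Pr[\text{more than half of the errors exceed }\alpha]\le\big(8e^{-\alpha/\phi}\big)^{T/2}.\tag{7}$$
For $\alpha=5\phi$ this is at most $e^{-T}$.

Given a transcript, define $\tilde f_T=f_{q_T}$ and, for $t<T$,
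$$\tilde f_t(X)=f_{q_t}(X)+\sigma_t\big[N_X(q_t\circ(\sigma_t,1-b_t))-N_X(q_{t+1})\big].$$
Let $\tilde p_X(h)=\prod_t\zeta(o_t-\tilde f_t(X))$.

A record contributes to $\tilde f_t$ only if $q_t$ is the last query that is a prefix of it. Its contribution is at most 2 in absolute value. Also, $|\tilde f_t-f_{q_t}|\le1$ on balanced datasets. Therefore
$$\tilde p_X\le e^{4d(X,Y)/\phi}\tilde p_Y\ \text{ for all }X,Y,\qquad e^{-T/\phi}\le\frac{\tilde p_X}{p_X}\le e^{T/\phi}\ \text{ for balanced }X.\tag{8}$$

**The deferred mechanism.** Take $\phi=152/\epsilon$, $T=\lfloor\phi/40\rfloor$, and $n$ from Lemma 4.6. For a dataset $Y$, let $Y^*$ be a nearest balanced dataset, and put
$$u_Y(h)=0.95\,e^{-(T+4d(Y,Y^*))/\phi}\,\tilde p_Y(h).$$
Run the Laplace mechanism on $Y^*$, and pass $h$ with probability $u_Y(h)/p_{Y^*}(h)$. By (8), this probability is at most $0.95$. On balanced datasets it is at least $0.95e^{-2T/\phi}\ge0.9$.

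Between neighbors, $u_Y(h)$ changes by a factor of at most $e^{8/\phi}$. So the probability of $\perp$ changes by at most $0.95\cdot8/\phi$. That probability is at least $0.05$, so it changes by a factor of at most $1+152/\phi\le e^\epsilon$. The mechanism is thus $(\epsilon,0)$-DP.

**The lower bound.** On balanced datasets the deferred view is within total variation distance $0.1$ of the Laplace mechanism. By (7), an online mechanism as in the theorem is $5\phi$-accurate, since $1/3+0.1+e^{-T}\le1/2$.

Apply Lemma 4.6 with $L=\min\{1/\epsilon,\log(1/\delta')\}$. For small $\epsilon$ we have $L\ge2\log(1/\epsilon)$, so
$$e^{\epsilon'}-1\ge\Omega(\sqrt{\epsilon L})-2\epsilon^{3/4}=\Omega(\sqrt{\epsilon L}).$$
Since $\epsilon L\le1$, it follows that $\epsilon'=\Omega(\sqrt{\epsilon L})$. ∎

## Appendix B: Omitted proofs in Section 5

### B.1 Proof of Corollary 5.1

Let $v_X=\inf_Ye^{\epsilon d(X,Y)}p_Y$. An infimum of flows is a flow, and $v_X(\emptyset)=1$. Neighbors satisfy $v_{X'}\le e^\epsilon v_X$, so $v$ is an $(\epsilon,0)$-certificate. Moreover, $v_X(h)=p_X(h)$ whenever $\epsilon(X,h)\le\epsilon$. Theorem 4.3 gives the first claim.

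For the converse, let $\mathcal M$ run the mechanism of Theorem 4.7 in public and announce the result of the test in one extra round. A passing transcript has likelihood $u_X(h)$, so its realized loss is at most $8/\phi\le\epsilon$.

Any mechanism with the stated guarantee therefore has likelihood at least $0.8\,u_X(h)$ on its first $T$ rounds. On balanced datasets, these rounds are within total variation distance $1-0.8\cdot0.9<1/3$ of the deferred view. So Theorem 4.7 applies. ∎

### B.2 Proof of Theorem 5.2

For a dataset $Y$, let $Y^*$ be a nearest point of $H$ and $D(Y)=d(Y,Y^*)$. Define the flow
$$v_Y=e^{-\epsilon D(Y)}\inf_{X\in H}e^{\epsilon d(X,Y)}p_X.$$
It has root value 1, equals $p_Y$ for $Y\in H$, and changes by a factor of at most $e^{2\epsilon}$ between neighbors. Privacy on $H$ and the triangle inequality give
$$e^{-2\epsilon D(Y)}p_{Y^*}\le v_Y\le p_{Y^*}.\tag{9}$$
Let $Q_Y$ be the process of Section 4.1 for $v_Y$. By (9) it never stops. Its likelihoods are $Q_Y(h)=v_Y(h)e^{A_Y(h)}$, where $A_Y$ denotes $A_{0,T}$ for this flow.

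Put $r=\lceil\epsilon^{-2/3}\rceil$, $\eta=\delta/3$, $\ell=\log(4/\eta)$ and $\hat\epsilon=4\ell/r$. The extension first draws $\nu\in[0,r]$ with density proportional to $e^{-\hat\epsilon|\nu-r/2|}$. It halts if $D(Y)+\nu>r$, and otherwise runs $Q_Y$. On $H$ it coincides with the original mechanism.

Let $Y,Y'$ be neighbors. The density of $D(Y)+\nu$ is at most $e^{\hat\epsilon}$ times that of $D(Y')+\nu$, except on a unit interval at one end of its support. For $r\ge4$, this interval has probability
$$\frac{e^{\hat\epsilon}-1}{2(e^{\hat\epsilon r/2}-1)}\le e^{\hat\epsilon-2\ell}\le\eta.$$

The test can pass on $Y$ only if $D(Y)\le r$. In that case we apply Lemma 4.4 twice, with $v=v_Y$, $g=0$ and $j=0$. Every visited node is safe, and the condition $32\gamma\le\rho$ holds in both cases for small $\epsilon$.

1. Take $v'=p_{Y^*}$, which loses no mass. By (9) we may use $\gamma=4\epsilon r$ and $\rho=1$. Except with probability $\eta$, we get $A_Y\le256\,\epsilon r\ell$.
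2. Take $v'=v_{Y'}$, with $\gamma=4\epsilon$ and $\rho=r^{-1/2}$. Except with probability $\eta$, we get $|A_Y-A_{Y'}|\le A_Y/\sqrt r+256\,\epsilon\sqrt r\,\ell$.

When both bounds hold, $\log(Q_Y(h)/Q_{Y'}(h))\le2\epsilon+512\,\epsilon\sqrt r\,\ell$. So, outside an event of probability $3\eta=\delta$, the joint privacy loss of the noisy distance and the transcript is at most
$$\frac{4\ell}r+2\epsilon+512\,\epsilon\sqrt r\,\ell=O(\epsilon^{2/3}\ell).\qquad∎$$

### B.3 Proof of Theorem 5.3

Use the Laplace mechanism of Section A.5 with $\phi=6/\epsilon$. Let $H$ be a maximal set of balanced datasets at pairwise distance at least $T$. By (8), balanced datasets satisfy
$$p_X\le e^{(2T+4d(X,Y))/\phi}p_Y\le e^{\epsilon\max\{T,d(X,Y)\}}p_Y.\tag{10}$$
So the mechanism is $\epsilon$-DP on $H$.

Consider an $(\epsilon',\delta')$-DP extension and a balanced dataset $Y$. By maximality, $d(X,Y)\le T$ for some $X\in H$. Let $E$ be the event that more than half of the answers fail to be within $\alpha$ of $f_{q_t}(Y)$. Group privacy, (10) and (7) show that, against any analyst, the extension has
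$$\Pr_Y[E]\le e^{\epsilon'T}\Big(e^{\epsilon T}\big(8e^{-\alpha/\phi}\big)^{T/2}+T\delta'\Big).\tag{11}$$

**(a)** Let $L=\min\{1/\epsilon,\log(1/\delta')\}$ and $T=\lceil L^{1/3}\epsilon^{-2/3}\rceil$. For small $\epsilon$ we have $2\log(1/\epsilon)\le L\le T\le2/\epsilon$.

If $\epsilon'>L/(4T)$, we are done, since $L/T=\Theta((\epsilon L)^{2/3})$. Otherwise take $\alpha=5\phi$. The right side of (11) is then at most
$$(8+T)e^{-3L/4}\le(8+2/\epsilon)\epsilon^{3/2}\le1/2.$$
So the extension is $(30/\epsilon)$-accurate. Lemma 4.6 gives
$$e^{\epsilon'}-1\ge\Omega\big(\epsilon\sqrt{TL}\big)-2\epsilon^{3/4}=\Omega\big((\epsilon L)^{2/3}\big).$$
The claim follows because $\epsilon L\le1$.

**(b)** Let $\delta'=0$ and $\alpha=\phi(5+2\epsilon+2\epsilon')$, which is at least 1 and does not depend on $T$. The right side of (11) is at most $e^{-T}$, so the extension is $\alpha$-accurate. For $T\ge2$, Lemma 4.6 with $L=4T$ gives $e^{\epsilon'}\ge T/(32\alpha)$. This is false for large $T$. ∎

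### B.4 Proof of Corollary 5.4

Running an $(\epsilon,\delta)$-DP algorithm on $n$ records sampled without replacement from $kn$ records is $(\log(1+(e^\epsilon-1)/k),\delta/k)$-DP (Balle, Barthe and Gaboardi, 2018). Apply this to each analyst. The subsampled deferred mechanism is then $(2/k,\delta/k)$-DP, and its view on i.i.d. data is unchanged. Theorem 4.3 with a sufficiently large $k=O(\Lambda\ell)$ gives $\epsilon'\le1$ and $\delta'\le\eta+T^2\delta/\beta^2$. ∎
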